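# A maximum principle without continuity in the state for Volterra integral equations with a rough free term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle is proved for Volterra integral equations in $\mathbb R^n$ whose right hand side is bounded and continuous in the control, but only Borel measurable in the state. The kernel is the sum of a $C^2$ kernel and a convolution kernel of bounded variation. Regularity in the state is replaced by a roughness condition on the free term. For each right hand side, this condition holds for a prevalent set of continuous free terms, and for almost every path of fractional Brownian motion with Hurst index below $1/3$. It holds for almost every Brownian path if the right hand side is Hölder continuous in the state with exponent above $1/2$. The criterion and the terminal constraint map are differentiable at the optimal endpoint, and the target is convex. Neither controllability nor convexity of the velocity sets is assumed. An attainability theorem and a relaxation theorem are obtained under the same roughness condition.

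## 1. Introduction

This paper is concerned with necessary conditions for the optimal control of equations

$$x(t)=x_0(t)+\int_0^tK(t,s)f(s,x(s),u(s))\,ds,\qquad t\in[0,T],\tag{1}$$

in which $f$ need not be continuous in $x$. The state lies in $\mathbb R^n$, $f$ has values in $\mathbb R^d$, and $K$ is a matrix. With $z(t):=\int_0^tf(s,x(s),u(s))ds$, the constraints are

$$(i)\ \ G(x(T),z(T))\in C,\qquad (ii)\ \ u(t)\in U,\tag{2}$$

and one seeks to maximize

$$\phi(x(T),z(T)).\tag{3}$$

The argument $z(T)$ allows for integral criteria and integral constraints.

The starting point is Seierstad (1999). There, a maximum principle for Volterra equations is obtained when the right hand side is Gâteaux differentiable. For Lipschitz continuous right hand sides, it is replaced by an inequality for generalized directional derivatives, under a controllability condition at all nearby controls. The free term $x_0(.)$ is an arbitrary continuous function in that work, and none of its properties are used.

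It will be shown that the free term can take over the role of all regularity assumptions in $x$. For almost every $x_0(.)$, every optimal pair satisfies a maximum principle with an adjoint *equation*, even if $f$ is discontinuous everywhere (Theorems 1 and 2). The exceptional set of free terms is the same for all controls, kernels, criteria and targets. The state space here is finite dimensional, and the memory has the special form (1), so the results do not contain those of Seierstad. Some condition on $x_0(.)$ is indispensable, see Remark 3.

The standard nonsmooth maximum principles assume Lipschitz or pseudo-Lipschitz dependence on the state and give adjoint inclusions, see Clarke (1983, 2005) and Ioffe (2019). Control of an equation along a fixed noise path goes back at least to Davis and Burstein (1992). A maximum principle for such problems, with continuously differentiable drift, is proved in Diehl, Friz and Gassiat (2017). Rough stochastic versions are given in Horst and Zhang (2025) and Friz et al. (2026). Menoukeu-Pamen and Tangpi (2023) allow a measurable drift term not containing the control, for adapted controls and an expected criterion. I know of no earlier pathwise maximum principle for dynamics that are merely measurable, or merely Hölder continuous, in the state.

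That a rough additive term regularizes an *uncontrolled* equation is well known, see Davie (2007), Catellier and Gubinelli (2016), Harang and Perkowski (2021) and, for prevalence, Galeati and Gubinelli (2022). The estimates behind Theorem 2, including the exponent $3/2-1/(2h)$, are of the type found in these works. They cannot be applied to $f(t,x,u^*(t))$, because an optimal control $u^*(.)$ depends on the whole path $x_0(.)$ and may oscillate with it. Thus no variational equation is available along the optimal pair.

The proof below averages only the maximized Hamiltonian, along costates that vary slowly enough for the averaging to work. It uses smoothing, as in Warga (1975), and continuous selections, as in Antosiewicz and Cellina (1975). As in Seierstad (1999), the necessary conditions are deduced from an attainability result.

## 2. Notation and terminology

Let $J:=[0,T]$. For a function on $J$, $|\cdot|$ is the sup-norm. The set of functions on $J$ that vanish at $0$ and have Lipschitz rank $\le L$ is written $\mathrm{Lip}(L)$. (The values are in $\mathbb R^n$ or $\mathbb R^d$, according to the context.) This set is convex, and compact in the sup-norm. For bounded measurable $p$ and Lipschitz continuous $a$, let

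$$\langle p,a\rangle:=\int_Jp(t)\cdot\dot a(t)\,dt .$$

The letter $c$ denotes constants that may change from line to line.

Fix $\rho\in C_c^\infty(\mathbb R^n)$ with $\rho\ge0$ and $\int\rho=1$, and let $\rho_\varepsilon(x):=\varepsilon^{-n}\rho(x/\varepsilon)$, $\varepsilon\in(0,1]$. The convolution of a function $g$ with $\rho_\varepsilon$ in the state variable is written $g^\varepsilon$. The symbol $\nabla$ also refers to the state variable.

A subset of $C(J,\mathbb R^n)$ is *prevalent* if it contains a Borel set all of whose translates have measure one for some fixed Borel probability measure, see Hunt, Sauer and Yorke (1992). Prevalent sets are dense. By $B^h$ is meant an $n$-dimensional fractional Brownian motion with independent components and Hurst index $h$. For $h=1/2$ this is Brownian motion.

Two classical results are used.

- *The minimax theorem* (Fan (1953)). For a function on a product of two convex sets that is affine in each variable, inf and sup can be interchanged if one of the sets is compact and the function is continuous in the corresponding variable.
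- *The fixed point theorem* (Fan (1952)). A set-valued map of a nonempty compact convex subset of a normed space into itself has a fixed point if it has closed graph and nonempty convex values.

## 3. The control system

Throughout, it is assumed that

$$K(t,s)=K_0(t-s)+K_1(t,s),\tag{4}$$

where $K_0$ is right continuous and of bounded variation on $J$, and $K_1$ is $C^2$ on $J\times J$. Constant kernels give ordinary differential equations with additive forcing, and jumps in $K_0$ give delayed terms. It is also assumed that $U$ is a complete separable metric space and that

$$f(t,x,u)\text{ is Borel measurable in }(t,x),\text{ continuous in }u,\text{ and }|f|\le M.\tag{5}$$

The set $C\subset\mathbb R^m$ is closed and convex, and $\phi$ and $G$ are continuous on $\mathbb R^{n+d}$.

A *system pair* $(x(.),u(.))$ consists of a measurable control and a continuous solution of (1). The solution need not be unique, and the maximization is over pairs. A system pair satisfying (2) is *admissible*. An admissible pair $(x^*(.),u^*(.))$ is *optimal* if, for some $\varsigma>0$, it maximizes (3) among the admissible pairs with $|x-x^*|<\varsigma$.

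Write $(\mathcal Kz)(t):=\int_0^tK(t,s)\dot z(s)ds$, so that (1) reads $x=x_0+\mathcal Kz$. A function $z\in\mathrm{Lip}(M)$ is a *relaxed solution* if $\dot z(t)\in\mathrm{clco}\,f(t,x(t),U)$ a.e., where $x=x_0+\mathcal Kz$.

Fix a dense sequence $u_1,u_2,\dots$ in $U$. The maximized Hamiltonian is

$$H(t,x,p):=\sup_{u\in U}p\cdot f(t,x,u)=\sup_i\,p\cdot f(t,x,u_i),\qquad p\in\mathbb R^d.\tag{6}$$

It is Borel measurable. In $p$ it is positively homogeneous and has Lipschitz rank $\le M$.

A free term $x_0(.)\in C(J,\mathbb R^n)$ is called **regularizing for $f$** if it has the following two properties.

First, for $g=f(.,.,u_i)$ and $g=H(.,.,p)$, with $i$ and $p$ arbitrary, and for every $L$,

$$\lim_{\varepsilon\searrow0}\ \sup_{y\in \mathrm{Lip}(L)}\int_J|g^\varepsilon-g|(t,x_0(t)+y(t))\,dt=0.\tag{7}$$

Second, for all $s\le t$ and all *constant* vectors $y$ and $p$, the integrals

$$\Xi^\varepsilon(s,t;y,p):=\int_s^t\nabla H^\varepsilon(r,x_0(r)+y,p)\,dr\tag{8}$$

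converge when $\varepsilon\searrow0$, and on bounded sets of $(y,p)$, uniformly in $\varepsilon$,

$$|\Xi^\varepsilon(s,t;y,p)-\Xi^\varepsilon(s,t;y',p')|\le c\,(t-s)^\gamma\big(|y-y'|^\beta+|p-p'|^{\beta'}\big).\tag{9}$$

Here $\gamma,\beta,\beta'\in(0,1]$ are fixed numbers such that

$$\gamma+\beta>1,\qquad \gamma(1+\beta')>1.\tag{10}$$

In particular, $\gamma>1/2$.

## 4. Necessary conditions for optimality

Let $z^*$ be a relaxed solution, $x^*:=x_0+\mathcal Kz^*$, and $\zeta^*:=(x^*(T),z^*(T))$. A function $p:J\to\mathbb R^d$ is a *costate along $z^*$ with terminal data* $(\pi_1,\pi_2)\in\mathbb R^n\times\mathbb R^d$ if there is a $\gamma$-Hölder continuous function $\psi:J\to\mathbb R^n$ such that

$$p(s)=K(T,s)^{\top}\pi_1+\pi_2-\int_s^TK(t,s)^{\top}d\psi(t)\quad\text{for all }s,\tag{11}$$

$$\psi(t)=\lim_{\varepsilon\searrow0}\int_t^T\nabla H^\varepsilon(r,x^*(r),p(r))\,dr\quad\text{for all }t,\tag{12}$$

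$$p(t)\cdot\dot z^*(t)=H(t,x^*(t),p(t))\quad\text{a.e.}\tag{13}$$

The integral in (11) is a Riemann-Stieltjes integral. Conditions (11) and (12) form the adjoint equation, and (13) is the maximum condition.

**Theorem 1.** (Maximum principle.) Assume (4) and (5), and let $x_0(.)$ be regularizing for $f$. Let $(x^*(.),u^*(.))$ be optimal, and let $\phi$ and $G$ be differentiable at $\zeta^*$. Then there exist $\lambda_0\ge0$ and $\lambda^*\in\mathbb R^m$, not both zero, such that

$$\lambda^*\cdot(v-G(\zeta^*))\le0\quad\text{for all }v\in C,$$

and such that a costate $p$ exists along $z^*$ with terminal data $\lambda_0\phi'(\zeta^*)^{\top}-G'(\zeta^*)^{\top}\lambda^*$. In particular, $u^*(t)$ maximizes $p(t)\cdot f(t,x^*(t),u)$ over $U$ for a.e. $t$. Moreover, for every Lipschitz continuous $y$ with $y(0)=0$,

$$\frac{d}{d\theta}\Big|_{\theta=0}\int_JH(t,x^*(t)+\theta y(t),p(t))\,dt=\langle\psi,y\rangle .\tag{14}$$

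Formula (14) characterizes $\psi$ without reference to $\rho$. The next theorem shows how widely Theorem 1 applies.

**Theorem 2.** (Regularizing free terms.) Let $w\in C(J,\mathbb R^n)$ be arbitrary, and let $f$ satisfy (5). Then $x_0=w+B^h$ is almost surely regularizing for $f$ in each of the following cases:

(i) $h<1/3$.

(ii) $1/3\le h\le1/2$, and $f$ is Hölder continuous in $x$, uniformly in $(t,u)$, with an exponent $\alpha\in(3/2-1/(2h),1]$.

(iii) $1/2<h<1$, and $f$ is Lipschitz continuous in $x$, uniformly in $(t,u)$.

If $h<1/(2n+4)$, then almost surely $w+B^h$ is regularizing simultaneously for all $f$ that satisfy (5) and do not depend on $t$.

For each $f$ satisfying (5), the regularizing free terms form a prevalent set. So do the free terms that are regularizing for all such $f$ not depending on $t$.

It is not claimed that the bounds on $h$ and $\alpha$ are the best possible. Theorem 1 is a consequence of the following result.

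**Theorem 3.** (Attainability.) Assume (4) and (5), let $x_0(.)$ be regularizing for $f$, and let $z^*$ be a relaxed solution. Let $\Phi:\mathbb R^{n+d}\to\mathbb R^l$ be continuous, and differentiable at $\zeta^*$. Let $C'$ be a closed convex set containing $\Phi(\zeta^*)$. Assume that there is no unit outer normal $\lambda$ to $C'$ at $\Phi(\zeta^*)$ for which a costate along $z^*$ with terminal data $-\Phi'(\zeta^*)^{\top}\lambda$ exists.

Then there is a constant $\Lambda'$ with the following property. For all small $\eta>0$ and all $e\in\mathbb R^l$ with $|e|\le\eta$, there is a system pair, whose control is a step function, such that

$$|z-z^*|\le\Lambda'\eta,\qquad \Phi(x(T),z(T))+e\in C'.$$

**Corollary 1.** (Relaxation and existence.) Assume (4) and (5), and let $x_0(.)$ be regularizing for $f$. The set of relaxed solutions is compact, and the functions $z$ that stem from system pairs are dense in it. If all the sets $f(t,x,U)$ are closed and convex, and an admissible pair exists, then (3) attains its maximum.

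When directional derivatives of $f$ exist, the adjoint equation has a pointwise consequence.

**Corollary 2.** (Directional derivatives.) In the situation of Theorem 1, assume that for a.e. $t$ the map $x\to f(t,x,u^*(t))$ is Lipschitz continuous in a ball around $x^*(t)$, with rank and radius independent of $t$. Assume also that it has directional derivatives $Df(t)(v)$ at $x^*(t)$. Then $\psi$ is Lipschitz continuous, and for a.e. $t$,

$$p(t)\cdot Df(t)(v)\le-\dot\psi(t)\cdot v\quad\text{for all }v\in\mathbb R^n.$$

If $Df(t)$ is linear, this is the classical equation $-\dot\psi=Df(t)^{\top}p$.

**Remark 1.** Let $d=n$ and let $K$ be the identity matrix. Then $p=\pi_1+\pi_2+\psi$, and (12) gives a meaning to $\dot p=-\nabla H(t,x^*(t),p)$. As in the smooth case, $p$ has no zeros unless it vanishes identically.

**Remark 2.** Only trajectories near $x^*(.)$ matter in Theorem 1, so $f$ may be multiplied by smooth cutoff functions of $x$. When Theorems 1 and 2 are combined, the bound on $f$ and the Hölder conditions are therefore needed only on bounded sets of states.

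**Remark 3.** Consider the free end problem of maximizing

$$\int_0^2\big(2\cdot1_{[1,\infty)}(x(t))-u(t)^2/2\big)dt,\qquad x(t)=x_0(t)+\int_0^tu\,ds,\quad u\in[-3,3].$$

Here $n=1$, $d=2$, $K=(1,0)$ and $p=(\psi,1)$. By (13), $u^*(t)$ is the point in $[-3,3]$ nearest to $\psi(t)$.

For regularizing $x_0(.)$, an optimal control exists, by Corollary 1 and concavity in $u$. By Theorem 1 it is Hölder continuous (after a change on a null set). Moreover, $\psi(t)=2\lim_\varepsilon\int_t^2\rho_\varepsilon(x^*(r)-1)dr$, which is twice the local time of $x^*$ at the level $1$ during $[t,2]$.

Now let $x_0\equiv0$. A trajectory that first reaches $1$ at time $\tau$ yields at most $2(2-\tau)-1/(2\tau)\le2$, and one that never does yields at most $0$. So the control equal to $2$ on $[0,1/2]$ and to $0$ afterwards is optimal. It has a jump, and the conclusion of Theorem 1 fails.

The proofs occupy Sections 5-9. In Sections 5-8, $x_0(.)$ is regularizing for $f$.

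## 5. Integrals of the Hamiltonian along Lipschitz paths

For an interval $I\subset J$, let

$$V(p,I):=\sup\Big(\sum_j|p(t_{j+1})-p(t_j)|^{1/\gamma}\Big)^{\gamma},\qquad \|p\|_I:=\sup_I|p|+V(p,I),$$

where the supremum defining $V$ is over partitions of $I$. Let $P:=\{p:\|p\|_J\le1\}$. The functions in $P$ may have countably many discontinuities. For Lipschitz continuous $a$ with $a(0)=0$, define the norm

$$|a|_*:=\sup_{p\in P}\langle p,a\rangle .$$

Let $dK_0$ be the measure with $dK_0([0,r])=K_0(r)$. Then

$$(\mathcal Kz)(t)=\int_{[0,t]}dK_0(r)z(t-r)+K_1(t,t)z(t)-\int_0^t\partial_sK_1(t,s)z(s)ds.$$

For continuous $\psi$ with $\psi(T)=0$, extended by $0$ for $t>T$, write

$$(\mathcal K^*\psi)(s):=-\int_s^TK(t,s)^{\top}d\psi(t)=\int_JdK_0(r)^{\top}\psi(s+r)+K_1(s,s)^{\top}\psi(s)+\int_s^T\partial_tK_1(t,s)^{\top}\psi(t)dt.$$

These formulas, together with Minkowski's inequality, give

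$$|\mathcal Kz|\le c|z|,\qquad \mathcal K\,\mathrm{Lip}(L)\subset\mathrm{Lip}(cL),\qquad \|\mathcal K^*\psi\|_{[s,T]}\le c\,V(\psi,[s,T]).\tag{15}$$

For Lipschitz continuous $\psi$, Fubini's theorem gives

$$\langle\mathcal K^*\psi,q\rangle=-\int_J\dot\psi\cdot\mathcal Kq\,dt.\tag{16}$$

Finally, for *functions* $y$ and $p$, define

$$\mathcal H(y,p):=\int_JH(t,x_0(t)+y(t),p(t))dt,\qquad D^\varepsilon(s,t;y,p):=\int_s^t\nabla H^\varepsilon(r,x_0(r)+y(r),p(r))dr,$$

and let $\mathcal H^\varepsilon$ be defined as $\mathcal H$, with $H^\varepsilon$ in place of $H$.

**Lemma 1.** (Continuity and duality.) Let $L$ be given.

(a) $\mathcal H^\varepsilon\to\mathcal H$ uniformly on $\mathrm{Lip}(L)\times P$, and $y\to\mathcal H(y,p)$ is continuous on $\mathrm{Lip}(L)$, uniformly in $p\in P$. The maps $y\to f(.,x_0+y,u_i)$ are continuous from $\mathrm{Lip}(L)$ into $L_1(J,\mathbb R^d)$.

(b) The norms $|\cdot|$ and $|\cdot|_*$ are uniformly equivalent on $\mathrm{Lip}(L)$, in the sense that a difference of two elements is small in one norm if it is small enough in the other.

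(c) If $S\subset\mathrm{Lip}(L)$ is nonempty and convex, and $a\in\mathrm{Lip}(L)$, then

$$\inf_{a'\in S}|a-a'|_*=\sup_{p\in P}\Big(\langle p,a\rangle-\sup_{a'\in S}\langle p,a'\rangle\Big).\tag{17}$$

*Proof.* (a) Both $H$ and $H^\varepsilon$ have Lipschitz rank $\le M$ in $p$. Using finite nets in the unit ball, it follows that (7) also holds with the integrand $\sup_{|p|\le1}|H^\varepsilon-H|$. This gives the uniform convergence. For fixed $\varepsilon$, the smoothed functions are Lipschitz continuous in $x$, uniformly for $|p|\le1$, so the continuity statements follow too.

(b) Multiples of $1_{[0,t]}$ show that $|a|\le2|a|_*$. Next, let $p\in P$, divide $J$ into $N$ equal intervals, and let $p_N$ be the step function that agrees with $p$ at their left endpoints. By Hölder's inequality, $\int_J|p-p_N|\le TN^{-\gamma}$. Hence $|a|_*\le2LTN^{-\gamma}+2N|a|$ for all $a\in\mathrm{Lip}(2L)$ and all $N$.

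(c) By (b), $S$ can be replaced by its compact closure, on which $\langle p,\cdot\rangle$ is continuous. Apply the minimax theorem. $\square$

Put $\kappa:=\min\{\beta,\gamma\beta'\}$ and $\delta:=\gamma+\kappa-1$. By (10), $\delta>0$.

**Lemma 2.** (Differentiation.) Let $y,\tilde y\in\mathrm{Lip}(L)$ and $\|p\|_J<\infty$. The following statements hold, with constants independent of $\varepsilon,y,\tilde y$ and $p$.

(a) $|D^\varepsilon(s,t;y,p)|\le c\,\|p\|_{[s,t]}(t-s)^\gamma$.

(b) The limit $\psi_{y,p}(t):=\lim_{\varepsilon\searrow0}D^\varepsilon(t,T;y,p)$ exists. More generally, $D^{\varepsilon_k}(t,T;y_k,p_k)\to\psi_{y,p}(t)$ whenever $\varepsilon_k\to0$, $y_k\to y$ in $\mathrm{Lip}(L)$, and $p_k\to p$ pointwise with $\|p_k\|_J$ bounded.

(c) If $|\tilde y-y|\le\ell\le T$, then

$$|\mathcal H(\tilde y,p)-\mathcal H(y,p)-\langle\psi_{y,p},\tilde y-y\rangle|\le c\,\|p\|_J\,\ell^{1+\delta}.\tag{18}$$

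*Proof.* By homogeneity, assume $p\in P$. (In (a), first make $p$ constant on each side of $[s,t]$.) The function $\omega(s,t):=t-s+V(p,[s,t])^{1/\gamma}$ is superadditive and bounded by $T+1$. Let $\Gamma(s,t):=\Xi^\varepsilon(s,t;y(s),p(s))$. For $s\le r\le t$, (9) gives

$$|\Gamma(s,t)-\Gamma(s,r)-\Gamma(r,t)|=|\Xi^\varepsilon(r,t;y(s),p(s))-\Xi^\varepsilon(r,t;y(r),p(r))|\le c(t-s)^\gamma\omega(s,t)^\kappa .$$

By Hölder's inequality, the right hand side is a superadditive function raised to the power $1+\delta$. The sums $\sum_j\Gamma(t_j,t_{j+1})$ converge to $D^\varepsilon(s,t;y,p)$ when the mesh tends to zero. Indeed, $\nabla H^\varepsilon$ is bounded and continuous in $(x,p)$ for $|p|\le1$, and $p(.)$ is continuous a.e. Hence, by A in the Appendix,

$$|D^\varepsilon(s,t;y,p)-\Xi^\varepsilon(s,t;y(s),p(s))|\le c(t-s)^\gamma\omega(s,t)^\kappa.\tag{19}$$

Since $\Xi^\varepsilon(s,t;y,0)=0$, (9) and (19) give (a).

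For a partition of a subinterval of $J$ into $N$ equal parts, concavity of $r\to r^\kappa$ yields

$$\sum_j(t_{j+1}-t_j)^\gamma\omega(t_j,t_{j+1})^\kappa\le cN^{-\gamma}N^{1-\kappa}=cN^{-\delta}.\tag{20}$$

So $D^{\varepsilon_k}(t,T;y_k,p_k)$ is within $cN^{-\delta}$ of $\sum_j\Xi^{\varepsilon_k}(t_j,t_{j+1};y_k(t_j),p_k(t_j))$. By the convergence of (8) and by (9), this sum converges when $k\to\infty$, to a limit determined by $t$, $N$, $y$ and $p$. Since $N$ is arbitrary, (b) follows.

To prove (c), let $q:=\tilde y-y$ and $F_\theta(t):=D^\varepsilon(0,t;y+\theta q,p)-D^\varepsilon(0,t;y,p)$. Then

$$\mathcal H^\varepsilon(\tilde y,p)-\mathcal H^\varepsilon(y,p)-\langle D^\varepsilon(.,T;y,p),q\rangle=\int_0^1\!\!\int_Jq\cdot dF_\theta\,d\theta.$$

Divide $J$ into $N$ equal intervals of length $\tau\in[\ell/2,\ell]$. By (9) and (19), for $t\in[t_j,t_{j+1}]$,

$$|F_\theta(t)-F_\theta(t_j)|\le e_j:=c\,\tau^\gamma\big(\ell^\beta+\omega(t_j,t_{j+1})^\kappa\big).$$

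Integration by parts gives $|\int_{t_j}^{t_{j+1}}q\cdot dF_\theta|\le(\ell+2L\tau)e_j$, and (20) gives $\sum_je_j\le c\ell^\delta$. Now let $\varepsilon\searrow0$, using (a), (b) and Lemma 1(a). $\square$

**Lemma 3.** (Bound on costates.) Let $y\in\mathrm{Lip}(L)$ and $\|p\|_J<\infty$. Assume that $p=p^0+\mathcal K^*\psi$, where $\psi(t)=D^\varepsilon(t,T;y,p)$. Then $\|p\|_J$ and the $\gamma$-Hölder constant of $\psi$ are at most $c\|p^0\|_J$, with $c$ independent of $\varepsilon$ and $y$.

*Proof.* Let $W(s):=V(\psi,[s,T])$, which is finite. By Lemma 2(a) and (15),

$$W(s-\tau)\le W(s)+c\tau^\gamma\|p\|_{[s-\tau,T]}\le W(s)+c'\tau^\gamma\big(\|p^0\|_J+W(s-\tau)\big).$$

Choose $\tau=T/N$ with $c'\tau^\gamma\le1/2$. Then $W(s-\tau)\le2W(s)+\|p^0\|_J$. As $W(T)=0$, it follows that $W(0)\le2^N\|p^0\|_J$. Apply (15) and Lemma 2(a) once more. $\square$

## 6. Attainability by relaxed solutions

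In this section and the next, the assumptions of Theorem 3 hold. Write

$$Eq:=\Phi'(\zeta^*)\big((\mathcal Kq)(T),q(T)\big),\qquad C'':=C'-\Phi(\zeta^*).$$

For $z\in\mathrm{Lip}(3M)$ and $a\in\mathrm{Lip}(M)$, define

$$\Delta(z,a):=\sup_{p\in P}\big(\langle p,a\rangle-\mathcal H(\mathcal Kz,p)\big)\ge0.$$

This number measures how far $\dot a$ is from being a relaxed velocity along $x_0+\mathcal Kz$. By Lemma 1, $\Delta$ is continuous. Note that $\Delta(z^*,z^*)=0$.

**Lemma 4.** (Relaxed solutions with errors.) There exist $\Lambda$ and $\eta_0>0$ with the following property. If $r\in\mathrm{Lip}(2M)$, $e\in\mathbb R^l$ and $\eta:=|r|_*+|e|\le\eta_0$, then there is an $a\in\mathrm{Lip}(M)$ such that, for $z:=a+r$,

$$\Delta(z,a)=0,\qquad E(z-z^*)+e\in C'',\qquad |z-z^*|\le\Lambda\eta.\tag{21}$$

*Proof.* Assume the contrary. Then, for each natural number $k$, there is a pair $(r,e)$ with $\eta\le k^{-3}$ such that (21) has no solution for $\Lambda=2k^2$. Here $\eta>0$, since otherwise $a=z^*$ is a solution. The number $k$ is fixed until Step 4.

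*Step 1. A smooth system controlled by feedbacks.* Let $\mathcal B$ be the set of all $b\in L_\infty(J\times\mathbb R^n,\mathbb R^d)$ such that, for a.e. $(t,x)$,

$$p\cdot b(t,x)\le H(t,x,p)\quad\text{for all }p\in\mathbb R^d.$$

This set is convex, bounded by $M$, and weak\* compact. It contains every function obtained by choosing, measurably in $(t,x)$, one of finitely many $f(t,x,u_i)$. Hence, by (6),

$$\sup_{b\in\mathcal B}\int_Jp(t)\cdot b^\varepsilon(t,x_0(t)+y(t))\,dt=\mathcal H^\varepsilon(y,p).\tag{22}$$

By (17), (22) and Lemma 1(a), for each $\varepsilon$ a function $b_*\in\mathcal B$ can be chosen such that

$$r_\varepsilon(t):=z^*(t)-\int_0^tb_*^\varepsilon(s,x^*(s))ds$$

satisfies $|r_\varepsilon|_*\to0$ when $\varepsilon\searrow0$. Evidently $r_\varepsilon\in\mathrm{Lip}(2M)$.

For $(\theta,b)\in[0,1]\times\mathcal B$, consider the equation

$$z(t)=(1-\theta)r(t)+\theta r_\varepsilon(t)+\int_0^tb^\varepsilon(s,x(s))\,ds,\qquad x=x_0+\mathcal Kz.\tag{23}$$

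For fixed $\varepsilon$, each $x$-derivative of $b^\varepsilon$ is bounded, uniformly in $b$. So (23) has a unique solution, which lies in $\mathrm{Lip}(3M)$. For $(\theta,b)=(1,b_*)$, the solution is $z^*$. By compactness of $\mathrm{Lip}(3M)$ and uniqueness, $z$ depends continuously on $(\theta,b)$ when $\mathcal B$ has the weak\* topology.

*Step 2. Penalization.* Let $(\theta,b)$ minimize

$$R+|z-z^*|/k,\qquad R:=\big(\mathrm{dist}(v,C'')^2+(k\eta\theta)^2\big)^{1/2},\quad v:=E(z-z^*)+e.$$

The value at $(1,b_*)$ is at most $2k\eta$. So at the minimum,

$$|z-z^*|\le2k^2\eta\le2/k.\tag{24}$$

Suppose that $R=0$ at the minimum, for a sequence of $\varepsilon$'s tending to zero. Then $\theta=0$ and $v\in C''$, and $a:=z-r$ belongs to $\mathrm{Lip}(M)$ and satisfies $\langle p,a\rangle\le\mathcal H^\varepsilon(\mathcal Kz,p)$ for all $p\in P$. By Lemma 1, any limit point of these functions $a$ solves (21) with $\Lambda=2k^2$, which was excluded.

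Hence $\varepsilon=\varepsilon_k\le1/k$ can be fixed such that $R>0$ and $|r_\varepsilon|_*\le\eta$. Let $\bar v$ be the point in $C''$ nearest to $v$, and put

$$\lambda:=(v-\bar v)/R,\qquad\lambda':=k\eta\theta/R.$$

Then $\lambda$ is an outer normal to $C''$ at $\bar v$, and $|\lambda|^2+\lambda'^2=1$.

*Step 3. First order conditions.* Move $(\theta,b)$ along the segment towards an arbitrary $(\tilde\theta,\tilde b)\in[0,1]\times\mathcal B$. The derivative $q$ of $z$ along this segment solves

$$\dot q=(\tilde\theta-\theta)(\dot r_\varepsilon-\dot r)+(\tilde b-b)^\varepsilon(t,x(t))+\nabla b^\varepsilon(t,x(t))\,\mathcal Kq,\qquad q(0)=0.$$

It is an affine function of $(\tilde\theta,\tilde b)$. Since $R$ is differentiable in $(v,\theta)$ where it is positive, minimality gives

$$\lambda\cdot Eq+\lambda'k\eta(\tilde\theta-\theta)+|q|/k\ge0.$$

By the minimax theorem, $|q|/k$ can be replaced here by $\int_Jq\cdot d\mu$, where $\mu$ is a vector measure of total variation $\le1/k$ that does not depend on $(\tilde\theta,\tilde b)$.

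Let $(\pi_1,\pi_2):=-\Phi'(\zeta^*)^{\top}\lambda$ and

$$p^0(s):=K(T,s)^{\top}\pi_1+\pi_2-\mu([s,T]).$$

The last inequality then reads $\langle p^0,q\rangle\le\lambda'k\eta(\tilde\theta-\theta)$. Let $p$ be the solution of the linear Volterra equation

$$p=p^0+\mathcal K^*\psi,\qquad\psi(t)=\int_t^T\nabla b^\varepsilon(s,x(s))^{\top}p(s)\,ds.$$

Since $\psi$ is Lipschitz continuous, $\|p\|_J<\infty$. By (16), $\langle p^0,q\rangle=\int_Jp\cdot(\dot q-\nabla b^\varepsilon\mathcal Kq)dt$. Thus, for all $(\tilde\theta,\tilde b)$,

$$\int_Jp(t)\cdot(\tilde b-b)^\varepsilon(t,x(t))\,dt+(\tilde\theta-\theta)\big(\langle p,r_\varepsilon-r\rangle-\lambda'k\eta\big)\le0.\tag{25}$$

Take $\tilde\theta=\theta$. By (22),

$$\int_Jp(t)\cdot b^\varepsilon(t,x(t))\,dt=\mathcal H^\varepsilon(\mathcal Kz,p).\tag{26}$$

So the non-negative function $H(t,x',p(t))-p(t)\cdot b(t,x')$ vanishes for a.e. $(t,x')$ such that $\rho_\varepsilon(x(t)-x')>0$. As $\rho_\varepsilon\ge0$, its gradient vanishes wherever $\rho_\varepsilon$ does. Therefore

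$$\nabla b^\varepsilon(t,x(t))^{\top}p(t)=\nabla H^\varepsilon(t,x(t),p(t))\quad\text{a.e.}$$

The feedback has now disappeared from the adjoint equation: $\psi(t)=D^\varepsilon(t,T;\mathcal Kz,p)$. By Lemma 3, $\|p\|_J$ and the Hölder constant of $\psi$ are bounded by a constant $c$ independent of $k$.

If $\theta=0$, then $\lambda'=0$. If $\theta>0$, take $\tilde b=b$ and $\tilde\theta=0$ in (25). This gives $\lambda'k\eta\le\langle p,r_\varepsilon-r\rangle\le2c\eta$. In both cases, $0\le\lambda'\le2c/k$.

*Step 4. Passage to the limit.* Attach the index $k$ to the above entities and let $k\to\infty$. By (24), $z_k\to z^*$, and hence $\bar v_k\to0$. Along a subsequence, $\lambda_k$ converges to a unit outer normal $\lambda$ to $C''$ at $0$, and $\psi_k$ converges uniformly to a $\gamma$-Hölder continuous function $\psi$. Then $p_k$ converges uniformly to a function $p$ satisfying (11), with terminal data $-\Phi'(\zeta^*)^{\top}\lambda$. Lemma 2(b) gives (12).

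By (23), the left hand side of (26) differs from $\langle p_k,z_k\rangle$ by at most $c\eta_k$. So Lemma 1 yields $\langle p,z^*\rangle=\mathcal H(\mathcal Kz^*,p)$. Since $p\cdot\dot z^*\le H(t,x^*,p)$ a.e., (13) follows. Thus $p$ is a costate of the kind excluded in Theorem 3, a contradiction. $\square$

## 7. Attainability by ordinary controls

Rapid switching cannot be used in the usual way, because solutions of (1) are not known to be stable under changes of the control. It is used instead along frozen paths, and the equation is solved afterwards.

**Lemma 5.** (Switching.) For each $\varepsilon'>0$, there is a continuous map $\Pi:\mathrm{Lip}(3M)\times\mathrm{Lip}(M)\to\mathrm{Lip}(M)$ such that

$$|\Pi(z,a)-a|_*\le\Delta(z,a)+\varepsilon',$$

and such that, for some step control $u_{z,a}(.)$,

$$\Pi(z,a)(t)=\int_0^tf(s,x_0(s)+(\mathcal Kz)(s),u_{z,a}(s))\,ds.$$

*Proof.* Write $f_i^z(s):=f(s,x_0(s)+(\mathcal Kz)(s),u_i)$. Call $\chi=(\chi_i)$ a weight if it is a finite family of non-negative step functions, on a dyadic partition of $J$, with sum $1$. Put

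$$A(z,\chi)(t):=\int_0^t\sum_i\chi_if_i^z\,ds.$$

For fixed $z$, these functions form a convex set, and by (6), $\sup_\chi\langle p,A(z,\chi)\rangle=\mathcal H(\mathcal Kz,p)$. By (17), for each $(z,a)$ there is a weight $\chi$ such that

$$|A(z,\chi)-a|_*<\Delta(z,a)+\varepsilon'/2.\tag{27}$$

For fixed $\chi$, (27) holds on an open set of pairs $(z,a)$, by Lemma 1. Take a finite cover by such sets, and combine the corresponding weights by a continuous partition of unity. This gives a weight $\chi(z,a)$ that depends continuously on $(z,a)$ and, by convexity of the norm, satisfies (27) everywhere.

Divide $J$ into $2^N$ equal intervals, on each of which all these weights are constant. Split each interval into consecutive pieces of relative lengths $\chi_i(z,a)$, and let $u_{z,a}=u_i$ on the $i$th piece. The endpoints of the pieces depend continuously on $(z,a)$, so the resulting map $\Pi$ is continuous, by Lemma 1(a).

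If each $f_i^z$ were constant on the $2^N$ intervals, $\Pi(z,a)$ and $A(z,\chi(z,a))$ would agree at the division points. The functions $f_i^z$ involved form a compact subset of $L_1$. They are therefore approximated in $L_1$, uniformly, by their averages over the intervals. Hence $|\Pi(z,a)-A(z,\chi(z,a))|\to0$ uniformly in $(z,a)$ when $N\to\infty$. By Lemma 1(b), a large $N$ will do. $\square$

*Proof of Theorem 3.* For $z\in\mathrm{Lip}(3M)$ and $x=x_0+\mathcal Kz$, write

$$\Phi(x(T),z(T))=\Phi(\zeta^*)+E(z-z^*)+o(z).$$

The function $o(.)$ is continuous, and $|o(z)|/|z-z^*|\to0$ when $z\to z^*$. Let $|e|\le\eta$, with $\eta>0$ small, and put $\ell:=2\Lambda\eta$, with $\Lambda$ from Lemma 4. Define

$$\mathcal L(z,p):=\mathcal H(\mathcal Kz^*,p)+\langle\psi_{\mathcal Kz^*,p},\mathcal K(z-z^*)\rangle .$$

This function is affine and continuous in $z\in\mathrm{Lip}(3M)$. By (15) and (18), there is a constant $c_1$ such that

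$$|\mathcal H(\mathcal Kz,p)-\mathcal L(z,p)|\le c_1\ell^{1+\delta}\quad\text{when }|z-z^*|\le\ell,\ p\in P.$$

Let $Z$ be the set of all $(z,a)\in\mathrm{Lip}(3M)\times\mathrm{Lip}(M)$ such that

$$|z-z^*|\le\ell,\qquad\langle p,a\rangle\le\mathcal L(z,p)+c_1\ell^{1+\delta}\ \text{ for all }p\in P.$$

The set $Z$ is compact and convex. It contains all pairs with $|z-z^*|\le\ell$ and $\Delta(z,a)=0$. Moreover, $\Delta\le2c_1\ell^{1+\delta}$ on $Z$.

Take $\Pi$ from Lemma 5, with $\varepsilon'=c_1\ell^{1+\delta}$. For $(z,a)\in Z$, let $r(z,a):=\Pi(z,a)-a\in\mathrm{Lip}(2M)$. Then $|r(z,a)|_*\le3c_1\ell^{1+\delta}$. So, if $\eta$ is small enough,

$$|r(z,a)|_*+|e+o(z)|\le2\eta\le\eta_0\quad\text{on }Z.$$

Define

$$S(z,a):=\{(\tilde z,\tilde a)\in Z:\ \tilde z-\tilde a=r(z,a),\ \ E(\tilde z-z^*)+e+o(z)\in C''\}.$$

These sets are convex, and by Lemma 4 they are nonempty. The graph of $S$ is closed. Hence $S$ has a fixed point $(z,a)$.

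At the fixed point, $z=a+r(z,a)=\Pi(z,a)$. This says that $x=x_0+\mathcal Kz$ and $u_{z,a}(.)$ form a system pair. Also $\Phi(x(T),z(T))+e\in C'$ and $|z-z^*|\le2\Lambda\eta$. $\square$

## 8. Proofs of Theorem 1, the corollaries and Remark 1

*Proof of Theorem 1.* Let $\Phi:=(\phi,G)$ and $C':=[\phi(\zeta^*),\infty)\times C$. If the assumption on costates in Theorem 3 held, then $e=(-\eta,0)$ would give admissible pairs, arbitrarily close to $x^*(.)$, with $\phi\ge\phi(\zeta^*)+\eta$. This contradicts optimality. So a costate exists for some unit outer normal to $C'$ at $\Phi(\zeta^*)$. Such a normal has the form $(-\lambda_0,\lambda^*)$, with $\lambda_0$ and $\lambda^*$ as stated. Finally, (14) follows from (18). $\square$

*Proof of Corollary 1.* By Lemma 1, a uniform limit $z$ of relaxed solutions satisfies $\Delta(z,z)=0$. Test this with $p=v1_{[s,t]}$, for rational vectors $v$, and differentiate. It follows that, a.e., $v\cdot\dot z(t)\le H(t,x(t),v)$ for all $v$. So $z$ is a relaxed solution, which proves compactness.

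Density follows from Theorem 3 with $\Phi=0$ and $C'=\mathbb R$, in which case there are no unit normals.

If the sets $f(t,x,U)$ are closed and convex, every relaxed solution stems from a measurable control, by Filippov's selection theorem (Aubin and Frankowska (1990), Theorem 8.2.10). Then (3) is a continuous function on a nonempty compact set. $\square$

*Proof of Corollary 2.* The inequality

$$H(t,x^*+\theta y,p)\ge p\cdot f(t,x^*+\theta y,u^*)$$

is an equality a.e. for $\theta=0$, by (13). So (14) and dominated convergence give

$$\langle\psi,y\rangle\ge\int_Jp(t)\cdot Df(t)(y(t))\,dt\ge-c\int_J|y(t)|\,dt.$$

Applied to $\pm y$, this shows that $\psi$ is Lipschitz continuous. Hence $\langle\psi,y\rangle=-\int_J\dot\psi\cdot y\,dt$. Now let $y$ be a rational vector $v$ multiplied by an arbitrary non-negative test function, and use continuity in $v$. $\square$

*Proof of Remark 1.* If $p$ has a zero in an interval $I$ of length $\tau$, then $\|p\|_I\le2V(p,I)$. By Lemma 2(a) and (12), $V(p,I)\le c\tau^\gamma\|p\|_I$. So $p=0$ on $I$ whenever $2c\tau^\gamma<1$. Repetition gives $p=0$ on $J$. $\square$

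## 9. Proof of Theorem 2

Let $x_0=w+B^h$. Let $Q_\sigma$ denote convolution in $x$ with the centered Gaussian density of covariance $\sigma^2$ times the identity. Only a bounded range of $\sigma$ occurs.

*The estimate (9).* Put $\alpha:=0$ in case (i) and $\alpha:=1$ in case (iii). For $\nu\in(0,1/(2h))$, define

$$\gamma_0:=1-h\nu,\qquad\beta_0:=\min\{1,\alpha+\nu-1\},\qquad\beta_0':=\begin{cases}1,&\nu\ge1,\\1-(1-\nu)/\alpha,&\nu<1.\end{cases}$$

The number $\nu$ can be chosen such that these exponents are positive and satisfy (10):

- If $h<1/2$, take $\nu$ close to $1/(2h)$. Then $\gamma_0>1/2$, $\beta_0>1/2$ and $\beta_0'=1$.
- If $h=1/2$, take $\nu=1-s$ with $s>0$ small. Again $\gamma_0>1/2$ and $\beta_0>1/2$. Moreover, $\gamma_0(1+\beta_0')=(1+s)(1-s/(2\alpha))>1$, because $\alpha>1/2$.
- In case (iii), take $\nu$ small. Then $\beta_0=\beta_0'=\nu$, and (10) holds because $h<1$.

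If $|g(x)-g(x')|\le A|x-x'|^{\alpha'}$, with $\alpha'\in[0,1]$, then

$$|\nabla^jQ_\sigma g|\le cA\sigma^{\alpha'-j},\qquad j=1,2.\tag{28}$$

This holds because the derivatives of the Gaussian density have integral zero.

Apply (28) to $H(t,.,p)$, with $\alpha'=\alpha$. For bounded $p$, it shows that $\nabla Q_\sigma H(t,.,p)$ is $\beta_0$-Hölder continuous with constant $c\sigma^{\alpha-1-\beta_0}\le c\sigma^{-\nu}$.

Next, the increments of $H(t,.,p)-H(t,.,p')$ are at most $c\min\{|x-x'|^\alpha,|p-p'|\}$. So (28) applies to this function with $\alpha'=\max\{0,1-\nu\}$ and $A=c|p-p'|^{\beta_0'}$.

Since $H^\varepsilon(t,x,p)=\int H(t,x-\varepsilon v,p)\rho(v)dv$, it follows that

$$g(t,x):=\nabla H^\varepsilon(t,x+y,p)-\nabla H^{\varepsilon'}(t,x+y',p')$$

satisfies

$$|Q_\sigma g|\le c\,\sigma^{-\nu}\big(|y-y'|^{\beta_0}+|\varepsilon-\varepsilon'|^{\beta_0}+|p-p'|^{\beta_0'}\big).$$

Now use B and C in the Appendix, with the parameter $(y,p,\varepsilon)$. Let $(\gamma,\beta,\beta')=\vartheta(\gamma_0,\beta_0,\beta_0')$, with $\vartheta<1$ so close to $1$ that (10) still holds. Then almost surely, on each bounded set of $(y,p)$,

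$$|\Xi^\varepsilon(s,t;y,p)-\Xi^{\varepsilon'}(s,t;y',p')|\le c(t-s)^\gamma\big(|y-y'|^\beta+|\varepsilon-\varepsilon'|^\beta+|p-p'|^{\beta'}\big),\tag{29}$$

with $c$ depending on the path. This gives both (9) and the convergence of (8).

*The property (7).* In cases (ii) and (iii), $g^\varepsilon\to g$ uniformly. In case (i), an argument going back to Davie (2007) is used. For a relatively open set $O\subset J\times\mathbb R^n$, let

$$\Theta(O):=\sup_{y\in\mathrm{Lip}(L)}\int_J1_O(t,x_0(t)+y(t))\,dt.$$

It will first be shown that

$$\mathbb E\,\Theta(O)\to0\quad\text{when meas}(O)\to0.\tag{30}$$

Let $g$ be continuous with $0\le g\le1_O$, and put $Y(s,t;v):=\int_s^tg(r,x_0(r)+v)dr$. Apply (28) with $\alpha'=0$, B with $\nu=1$, and C with $\vartheta=3/4$. Since $\frac34(1-h)>\frac12$, the result is

$$|Y(s,t;v)-Y(s,t;v')|\le N_g(t-s)^{1/2}|v-v'|^{3/4}\quad\text{for }|v|,|v'|\le LT,$$

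where $\mathbb EN_g$ is bounded independently of $g$ and $O$. For $y\in\mathrm{Lip}(L)$, A in the Appendix then gives

$$\Big|\int_s^tg(r,x_0(r)+y(r))dr-Y(s,t;y(s))\Big|\le cN_g(t-s)^{5/4}.$$

Sum over a partition of $J$ into equal intervals of length $\tau$, and replace each $y(t_j)$ by a nearest point in a finite $\tau$-net $\mathcal N_\tau$ of the ball $|v|\le LT$. This yields

$$\sup_{y\in\mathrm{Lip}(L)}\int_Jg(t,x_0+y)dt\le cN_g\tau^{1/4}+\sum_{v\in\mathcal N_\tau}\int_J1_O(t,x_0(t)+v)dt.$$

Take expectations and let $g$ increase to $1_O$. For fixed $\tau$, the expectation of the last sum tends to zero with meas$(O)$, because $x_0(t)$ has a density for $t>0$. As $\tau$ is arbitrary, (30) follows.

Now let $g$ be bounded and Borel measurable, and let $R$ be a natural number. Then $g^\varepsilon\to g$ a.e. By Egorov's theorem, there are open sets $O_j$, with meas$(O_j)\to0$, such that the convergence is uniform on $(J\times\{|x|\le R\})\setminus O_j$. By (30), almost surely

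$$\inf_j\Theta(O_j)=0.\tag{31}$$

When $|x_0|+LT\le R$, (31) implies (7). It suffices to consider natural numbers $R$ and $L$, and countably many $g$, since $p$ can be taken to be rational. This proves the statements in cases (i)-(iii).

*All time independent $f$ at once.* Let $h<1/(2n+4)$. Choose $\nu\in(n+2,1/(2h))$ and $\gamma\in(1/2,1-h\nu)$. Let $N(\xi)$ be the $\gamma$-Hölder constant of $t\to\int_0^te^{i\xi\cdot x_0(r)}dr$. Since

$$|Q_\sigma e^{i\xi\cdot x}|=e^{-\sigma^2|\xi|^2/2}\le c\sigma^{-\nu}(1+|\xi|)^{-\nu},$$

B and the ordinary Kolmogorov criterion give $\mathbb EN(\xi)\le c(1+|\xi|)^{-\nu}$. Hence, almost surely,

$$\int_{\mathbb R^n}(1+|\xi|)^2N(\xi)\,d\xi<\infty.\tag{32}$$

For a path satisfying (32), Fourier inversion yields, for all $g\in C_c^\infty(\mathbb R^n)$ and all $v$,

$$\Big|\int_s^t\nabla^jg(x_0(r)+v)\,dr\Big|\le c\,|g|_{L_1}(t-s)^\gamma,\qquad j=0,1,2.\tag{33}$$

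Let $f$ be independent of $t$. After cutting $H$ off outside a large ball, apply (33) to $H^\varepsilon(.,p)$, to $H^\varepsilon(.,p)-H^\varepsilon(.,p')$, and to $H^\varepsilon(.,p)-H^{\varepsilon'}(.,p)$. This gives (9) with $\beta=\beta'=1$, and the convergence of (8).

Furthermore, (33) and A give $|\int_Jg(x_0(t)+y(t))dt|\le c|g|_{L_1}$, uniformly in $y\in\mathrm{Lip}(L)$. So the image of Lebesgue measure under $x_0+y$ has a density bounded by $c$. Then (7) follows from the convergence $g^\varepsilon\to g$ in $L_1$ on bounded sets.

*Prevalence.* The best constants in (29), the quantities $\Theta(O_j)$, and the integral in (32) are lower semicontinuous functions of $x_0$. The exponents and the sets $O_j$ do not depend on $w$. Hence (29) and (31) define a Borel set of free terms that contains $w+B^h$ almost surely, for every $w$. The same holds for (32). This proves the last two assertions. $\square$

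## Appendix

### A. The sewing inequality

The following argument is due to Young (1936). Let $\omega\ge0$ be superadditive, that is, $\omega(s,r)+\omega(r,t)\le\omega(s,t)$. Let $\delta>0$, and assume that

$$|\Gamma(s,t)-\Gamma(s,r)-\Gamma(r,t)|\le\omega(s,t)^{1+\delta}\quad\text{for }s\le r\le t.$$

Then, for every partition of $[s,t]$,

$$\Big|\sum_j\Gamma(t_j,t_{j+1})-\Gamma(s,t)\Big|\le c_\delta\,\omega(s,t)^{1+\delta}.$$

Indeed, if the partition has $N$ interior points, one of them satisfies $\omega(t_{j-1},t_{j+1})\le2\omega(s,t)/N$. Deleting this point changes the sum by at most $(2\omega(s,t)/N)^{1+\delta}$. Delete the points one by one, and sum over $N$.

### B. A moment estimate

Let $x_0=w+B^h$ and $0<\nu<1/(2h)$. Let $g(t,x)$ be bounded and Borel measurable, with $|Q_\sigma g|\le A\sigma^{-\nu}$ for $0<\sigma\le c_hT^h$, where $c_h$ is the constant appearing below. Then, for each $k\ge2$,

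$$\Big(\mathbb E\Big|\int_s^tg(r,x_0(r))dr\Big|^k\Big)^{1/k}\le c_kA(t-s)^{1-h\nu}.$$

*Proof.* (This is a simple case of the stochastic sewing argument of Lê (2020).) By the representation in Mandelbrot and Van Ness (1968), $B^h$ is adapted to a filtration $\mathcal F_s$ with the following property. For $s<r$, given $\mathcal F_s$, the vector $B^h(r)$ is Gaussian with covariance $c_h^2(r-s)^{2h}$ times the identity. Hence

$$\Gamma(s,t):=\mathbb E\Big[\int_s^tg(r,x_0(r))dr\,\Big|\,\mathcal F_s\Big]\quad\text{satisfies}\quad|\Gamma(s,t)|\le cA(t-s)^{1-h\nu}.$$

Let $S_j$ be the sum of $\Gamma$ over the partition of $[s,t]$ into $2^j$ equal intervals. Then $S_{j+1}-S_j$ is a sum of $2^j$ martingale differences, each bounded by $cA(2^{-j}(t-s))^{1-h\nu}$. By Burkholder's inequality, its $L_k$-norm is at most

$$c_kA\,2^{j/2}\big(2^{-j}(t-s)\big)^{1-h\nu}.$$

These bounds are summable, because $1-h\nu>1/2$. Finally, $\int_s^tg\,dr-S_j$ is a sum of $2^j$ martingale differences bounded by $2^{1-j}T\sup|g|$, so it tends to zero in $L_k$. $\square$

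### C. Kolmogorov's criterion for mixed increments

Let $X$ be a bounded subset of a Euclidean space, with a metric $d(\zeta,\zeta')=\sum_i|\zeta_i-\zeta_i'|^{\beta_i}$, $\beta_i\in(0,1]$. Let $Y(t,\zeta)$ be a continuous random field on $J\times X$. Assume that, for some $\gamma_0\in(0,1]$ and every $k$, the mixed increment

$$Y(t,\zeta)-Y(s,\zeta)-Y(t,\zeta')+Y(s,\zeta')$$

has $L_k$-norm at most $c_k|t-s|^{\gamma_0}d(\zeta,\zeta')$. Then, for each $\vartheta\in(0,1)$, all mixed increments are bounded by $N\big(|t-s|^{\gamma_0}d(\zeta,\zeta')\big)^\vartheta$. Here $N$ is a random variable whose expectation is bounded in terms of $\vartheta$, $\gamma_0$, $T$, $(X,d)$ and the constants $c_k$.

*Proof.* Normalize the diameter of $X$ to be at most $1$. There are $2^{-j}$-nets $X_j$ with at most $c2^{cj}$ points. Let $N_{ij}$ be the largest mixed increment over dyadic intervals of length $2^{-i}T$ and pairs in $X_j\cup X_{j+1}$ at distance at most $3\cdot2^{-j}$. Then

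$$\mathbb EN_{ij}\le c_k'\,2^{(i+2cj)/k}\,2^{-i\gamma_0-j}.$$

Taking $k$ large shows that $N':=\sum_{i,j}2^{\vartheta(i\gamma_0+j)}N_{ij}$ has finite expectation.

Decompose $[s,t]$ into dyadic intervals, at most two of each length. If $2^{-j_0-1}<d(\zeta,\zeta')\le2^{-j_0}$, join $\zeta$ and $\zeta'$ through nearest points in the nets $X_j$, $j\ge j_0$. This takes at most three links for each $j$. Mixed increments are additive in both variables, and $Y$ is continuous. Summing two geometric series gives the assertion, with $N=cN'$. $\square$
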